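# CONVEX UNLEARNING UNDER AN UNCERTAIN FORGET SET VIA A SINGLE HARD PARTITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Detectors of harmful training data report forgetting likelihoods, while most unlearning methods need an explicit forget set. Recent work argues that converting one into the other throws evidence away. We determine how much must be lost in convex learning. The *price* of a hard retain–forget partition is the expected total retain loss of the model retrained on it, minus the best value attainable from the likelihoods. For $N$ convex 1-Lipschitz losses on the unit ball of any $d$-dimensional norm, with an arbitrary convex regularizer, the worst-case price of the best partition is $\Theta(\min\{d,N\})$. It therefore stops growing with $N$, without smoothness or strong convexity, whereas thresholding can pay $\Omega(N)$ and independent sampling $\Omega(\sqrt N)$. For linear models, the worst-case price on every fixed feature matrix equals its weighted hereditary discrepancy up to a factor $O(\log^3 N)$. Our partitions delete each sample with exactly its forgetting likelihood. If the losses are also $\beta$-smooth and the norm is Euclidean, $O(\log\log N)$ calls to any conventional routine with retain-loss error $\eta$ achieve expected excess loss $O(d+\beta+\eta)$. Convexity cannot be dropped: for nonconvex objectives, every partition may pay $\Omega(N^{1/2-1/d})$.

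## 1 INTRODUCTION

Machine unlearning updates a trained model so that it behaves as though certain samples had been left out of training (Cao & Yang, 2015). When those samples are mislabeled or poisoned, their identity is seldom known. A detector assigns each sample a score, and the learner must act on the scores.

Anonymous (2027) formalize this situation through forgetting likelihoods $p_i\in[0,1]$. They argue that a hard partition loses the evidence in these numbers, and they design a continuous objective that forgets more effectively than thresholded baselines in their experiments. Their target-approximation theorem concerns an average of fixed predictions and does not involve retraining. The basic question is left open: **is the loss inherent in hard partitions, or is it caused by thresholding?** The answer decides whether uncertain forget sets require new unlearning methods.

A natural approach is to find a partition whose objective is uniformly close to the likelihood-weighted one. This cannot give an error independent of $N$, even for absolute-value losses in dimension five (Section 2.2). We control only the minimizers and near-minimizers, which leaves two difficulties.

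First, the partition must preserve the gradient at the weighted optimum, where independent sampling makes an error of order $\sqrt N$. Second, it must preserve the growth of the objective in every direction. For example, let half of the losses be $|\theta|$ and the others zero. Deleting the first half preserves a zero subgradient at the origin but leaves a flat objective.

We handle these difficulties with two constructions:

(i) *Reserve-and-Correct Rounding* decides most samples by independent coin flips, which preserve growth. It uses the remaining samples to cancel the gradient error. This reduces the rounding of a convex problem to the rounding of a linear one.

(ii) *Iterated Balanced Unlearning* applies to smooth losses and does not need the weighted optimum. It balances gradients at the current model, calls a conventional unlearning routine, and repeats.

Our results are the following. The first three concern convex 1-Lipschitz losses on a unit ball, and worst cases range over losses, likelihoods and convex regularizers.

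- In every $d$-dimensional norm, the worst-case price of the best hard partition is $\Theta(\min\{d,N\})$ (Theorem 4.4).
- For linear models on any fixed features, the worst-case price is their weighted hereditary discrepancy, up to $O(\log^3N)$ (Theorem 4.5). Up to this factor, hinge and absolute losses are no harder to round than linear losses.
- For $\beta$-smooth losses on the Euclidean ball, $O(\log\log N)$ calls to an $\eta$-accurate conventional routine give expected excess loss $O(d+\beta+\eta)$ (Theorem 4.6).
- The worst-case price grows polynomially in $N$ if the partition may depend only on the likelihoods, or if $d\ge3$ and the objective may be nonconvex (Section 5.1).

## 2 RELATED WORKS

### 2.1 Machine Unlearning

Guarantees for convex unlearning usually take the forget set as given (Guo et al., 2020; Sekhari et al., 2021). We adopt the uncertain setting of Anonymous (2027) and measure quality by excess loss on the retain set, as in Allouah et al. (2025).

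Chaudhuri et al. (2025) study estimation when each sample has a known corruption probability. They show that thresholding is minimax optimal for bounded means and for univariate Gaussian means. Their target is a population parameter, while ours is the retain objective of an arbitrary fixed dataset.

### 2.2 Discrepancy and Data Selection

Rounding fractional weights while preserving a vector sum is classical (Bárány & Grinberg, 1981; Beck & Fiala, 1981; Lovász et al., 1986). Randomized versions underlie balanced sampling and experimental design (Deville & Tillé, 2004; Bansal, 2019; Harshaw et al., 2024). With a strongly convex regularizer, balancing gradients already keeps the minimizer close in norm. Our results need no such regularizer.

Karnin & Liberty (2019) use discrepancy to obtain uniform error $O(\sqrt d)$ for suitable analytic functions of inner products. No such bound holds for nonsmooth losses. For $|\langle x_i,\theta\rangle|$ and $d\ge5$, the zonotope lower bound of Bourgain et al. (1989) forces a uniform error polynomial in the number of retained samples. Hanneke et al. (2025) study minimizers on selected subsets, including weighted selection for strictly convex losses. A hard partition must be unweighted.

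The closest analysis is that of Carmon et al. (2024). They show that $\widetilde O(d/\alpha+1/\alpha^2)$ independent samples make every empirical minimizer $\alpha$-optimal on the Euclidean ball. We borrow their split of each loss into a linear part and a nonnegative Bregman part. Our rounding removes the contribution responsible for their $1/\alpha^2$ term, and our analysis works at all scales, which gives the characterization by discrepancy.

The level-set argument we use is related to that of Haviv & Regev (2017), and our $\Omega(d)$ example adapts a construction of Feldman (2016). To our knowledge, no bound independent of $N$ was known for unweighted rounding of general convex Lipschitz objectives.

## 3 PROBLEM FORMULATION

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with closed unit ball $\mathcal K$ and dual norm $\|\cdot\|_*$. Sample $i\in\{1,\dots,N\}$ has a continuous loss $\ell_i:\mathbb R^d\to\mathbb R$. A proper lower semicontinuous function $r:\mathcal K\to\mathbb R\cup\{+\infty\}$ collects the regularizer, any constraints, and the losses of samples already verified as clean. For $a\in[0,1]^N$, write

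$$L_a(\theta)=r(\theta)+\sum_{i=1}^N a_i\ell_i(\theta),\qquad \mathcal E_a(\theta)=L_a(\theta)-\min_{\mathcal K}L_a. \tag{1}$$

Let $w_i=1-p_i$, and let $R\in\{0,1\}^N$ indicate the unknown retain set. We assume that $\mathbb ER=w$ given the available evidence. The coordinates of $R$ may be arbitrarily dependent. For every $\theta$,

$$\mathbb E\,\mathcal E_R(\theta)=\mathcal E_w(\theta)+\Big(\min_{\mathcal K}L_w-\mathbb E\min_{\mathcal K}L_R\Big). \tag{2}$$

No procedure can change the second term. Hence $\mathcal E_w(\theta)$ is exactly what $\theta$ loses against the best possible use of the likelihoods.

A *hard partition* is a vector $M\in\{0,1\}^N$, where $M_i=1$ means that sample $i$ is retained. Its *price* is

$$\mathcal P(M)=\max\Big\{\mathcal E_w(\theta):\theta\in\arg\min_{\mathcal K}L_M\Big\}. \tag{3}$$

Losses are summed, so price $d$ corresponds to average loss $d/N$. A random partition is *unbiased* if $\mathbb EM=w$. Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences.

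## 4 METHODS

Section 4.1 describes the rounding and its general guarantee. Section 4.2 derives the price of a hard partition. Section 4.3 gives the reduction to conventional unlearning.

### 4.1 Reserve-and-Correct Rounding

**Assumption 4.1** (Convexity). The functions $r,\ell_1,\dots,\ell_N$ are convex.

**Assumption 4.2** (Lipschitz losses). There is a seminorm $|\cdot|_{\rm L}$ such that $|\ell_i(\theta)-\ell_i(\theta')|\le|\theta-\theta'|_{\rm L}$ for all $i$ and all $\theta,\theta'\in\mathbb R^d$.

Let $\mathcal N(s)$ be the least number of closed $|\cdot|_{\rm L}$-balls of radius $s$, centered in $\mathcal K$, that cover $\mathcal K$. Define

$$J=\int_0^\infty\log\mathcal N(s)\,ds. \tag{4}$$

Let $\theta^*$ minimize $L_w$. By the subdifferential sum rule, there are $g_i\in\partial\ell_i(\theta^*)$ with

$$B_0(\theta):=r(\theta)-r(\theta^*)+\Big\langle\sum_iw_ig_i,\ \theta-\theta^*\Big\rangle\ge0\qquad\text{for all }\theta\in\mathcal K. \tag{5}$$

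A *linear rounding with error $h$* maps each $a\in[0,1]^N$ to a random $M\in\{0,1\}^N$ such that $\mathbb EM=a$ and $\mathbb E\|\sum_i(M_i-a_i)g_i\|_*\le h$. Given such a rule and $\epsilon\in(0,1/4]$, we proceed in three stages.

1. **Reserve.** Draw independent $I_i\sim\mathrm{Bernoulli}(1-\epsilon)$ and $Y_i\sim\mathrm{Bernoulli}(w_i)$. The samples with $I_i=0$ form the reserve. Set $\xi_i=I_i(Y_i-w_i)$.
2. **Correct.** Let $y$ minimize $\|\sum_i(\xi_i+y_i)g_i\|_*$ subject to $|y_i|\le b_i:=\frac12(1-I_i)w_i(1-w_i)$, with a fixed rule for ties. Set $w'=w+\xi+y-\mathbb E[y\mid I]$.
3. **Round.** Apply the linear rounding to $w'$ to obtain $M$.

**Theorem 4.3** (Convex rounding from linear rounding). *Under Assumptions 4.1 and 4.2, the partition $M$ is unbiased. There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le2h+1600J/\epsilon^2$ such that*

$$(1-2\epsilon)\,\mathcal E_w(\theta)\le\mathcal E_M(\theta)+\Lambda\qquad\text{for all }\theta\in\mathcal K. \tag{6}$$

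*In particular, $\epsilon=1/4$ gives $\mathbb E\mathcal P(M)\le C(h+J)$.*

Inequality (6) holds for all models at once, so it also covers any approximate unlearning method run on $M$. The proof is in Appendices A.1 and A.2.

### 4.2 The Price of a Hard Partition

We begin with general convex losses.

**Theorem 4.4** (Sharp price in every norm). *Fix $d$, $N$ and any norm on $\mathbb R^d$. Consider instances satisfying Assumption 4.1 whose losses are 1-Lipschitz in this norm.*

*(a) Every instance has an unbiased partition with $\mathbb E\mathcal P(M)\le C\min\{d,N\}$.*

*(b) In some instance, every minimizer $\theta$ of every $L_M$, $M\in\{0,1\}^N$, satisfies $\mathcal E_w(\theta)\ge c\min\{d,N\}$.*

For linear models we obtain an answer for each feature matrix separately. Given $X=(x_1,\dots,x_N)$, define its *weighted hereditary discrepancy* by

$$\mathrm{hd}(X)=\max_{a\in[0,1]^N}\ \min_{\chi\in\{\pm1\}^N}\Big\|\sum_i\chi_ia_ix_i\Big\|_*. \tag{7}$$

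**Theorem 4.5** (Discrepancy determines the price for linear models). *Fix any norm and any $X$. Consider instances with convex $r$ and $\ell_i(\theta)=\varphi_i(\langle x_i,\theta\rangle)$, where each $\varphi_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.*

*(a) Every instance has an unbiased partition with $\mathbb E\mathcal P(M)\le C\,\mathrm{hd}(X)\log^3(2N)$.*

*(b) In some instance, every minimizer $\theta$ of every $L_M$ satisfies $\mathcal E_w(\theta)\ge\mathrm{hd}(X)/4$.*

*(c) If the norm is Euclidean and all $\|x_i\|\le1$, the bound in (a) may be replaced by $C\sqrt{d\log(2N)}$.*

For $N\ge d$, features that include an orthonormal basis have $\mathrm{hd}(X)\ge\sqrt d$. Part (c) is therefore optimal up to $\sqrt{\log(2N)}$.

Theorem 4.5 acts as a contraction principle. Composing linear functions with convex Lipschitz losses can increase their discrepancy polynomially, but it increases the worst-case price by at most a polylogarithmic factor. The proofs are in Appendices A.3 and A.4.

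Given the $g_i$, the partitions in Theorems 4.4(a) and 4.5(c) can be sampled with $N^2$ convex programs and linear algebra. Theorem 4.5(a) uses optimal signings and is an existence result.

### 4.3 Iterated Balanced Unlearning

The construction above needs $\theta^*$. For smooth losses, we can start from the original model $\theta_0\in\arg\min L_{\mathbf 1}$ instead. Let $\mathcal A$ be any routine that, given a partition $M$, returns a point of $\mathcal K$ with $\mathcal E_M\le\eta$. For $t=0,1,\dots$:

1. Round $w$ to $M^t$ with the algorithm of Bansal (2019), holding the weighted sum of the gradients $\nabla\ell_i(\theta_t)$ fixed while at least $2d$ coordinates are fractional.
2. Set $\theta_{t+1}=\mathcal A(M^t)$.

The previous model plays the role of the anchor in variance reduction (Johnson & Zhang, 2013). Here the correction is made through the choice of samples, so $\mathcal A$ is unchanged.

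**Theorem 4.6** (Reduction to conventional unlearning). *Suppose that Assumption 4.1 holds, the norm is Euclidean, and $N\ge4$. Let each $\ell_i$ be 1-Lipschitz with $\beta$-Lipschitz gradient on $\mathbb R^d$. Then every $M^t$ is unbiased, and*

$$\mathbb E\,\mathcal E_w(\theta_t)\le C(d+\beta+\eta)\,N^{2^{-t}}. \tag{8}$$

*After $\lceil\log_2\log_2N\rceil$ calls, the bound is $2C(d+\beta+\eta)$.*

Outside $\mathcal A$, each round uses one gradient per sample and a polynomial-time rounding. The proof is in Appendix A.5.

## 5 COMPARISONS AND CONSEQUENCES

We now show that data dependence and convexity cannot be dropped, and we give some applications. The proofs are in Appendix A.6.

### 5.1 Comparison with Baselines

**Proposition 5.1** (Rules that see only the likelihoods). *Let $\mathcal K=[-1,1]$. For every deterministic rule mapping $p$ to $M$, some convex instance with 1-Lipschitz linear losses has $\mathcal P(M)\ge N/4$. For every randomized rule, some such instance has $\mathbb E\mathcal P(M)\ge3\sqrt N/80$.*

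**Proposition 5.2** (Nonconvex objectives). *Let the norm be Euclidean and let $N$ be a power of two. There are 1-Lipschitz losses and a continuous $r$, not required to be convex, such that with $p_i=1/2$ every minimizer $\theta$ of every $L_M$ has $\mathcal E_w(\theta)\ge N^{1/2-1/d}/32$.*

Table 1: Worst-case price for 1-Lipschitz losses on the Euclidean unit ball, with $N\ge d$.

| Partition | Objective | Price |
|---|---|---|
| Thresholding | convex | $\Omega(N)$ |
| Any randomized rule using only $p$ | convex | $\Omega(\sqrt N)$ |
| Best partition | convex | $\Theta(d)$ |
| Best partition | convex linear model, $\lVert x_i\rVert\le1$ | $\Omega(\sqrt d)$ and $O(\sqrt{d\log 2N})$ |
| Best partition | nonconvex | $\Omega(N^{1/2-1/d})$ |

### 5.2 Further Consequences

**Corollary 5.3.** *Let $\kappa$ be the bound $Cd$ in the setting of Theorem 4.4, or $C\sqrt{d\log(2N)}$ in the setting of Theorem 4.5(c).*

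*(a) Suppose that $\mathcal E_w(\theta)\ge\lambda\|\theta-\theta^*\|^2$ on $\mathcal K$ for some $\lambda>0$. Then some partition has price at most $2\kappa^2/\lambda$, and all its minimizers lie within $2\kappa/\lambda$ of $\theta^*$.*

*(b) Suppose that $r=0$ and $1\le k\le N$. Then there is an unweighted subset of at most $2k$ samples whose minimizers are all $(3\kappa/k)$-optimal for the average loss on the full dataset.*

When $\lambda$ is of order $N$, part (a) gives parameter error $O(\kappa/N)$.

Known discrepancy bounds can also be inserted into Theorem 4.5(a).

- **Sparse features.** If $\mathcal K$ is the $\ell_1$ ball and $\|x_i\|_1\le k$, then $\mathrm{hd}(X)\le2k$ (Beck & Fiala, 1981). The price is $O(k\log^3 2N)$ in every dimension.
- **Kernel models.** Let the norm be Euclidean and $\|x_i\|\le1$, and let $\Gamma$ be the Gram matrix. Harshaw et al. (2024) construct random signs with $\mathbb E\chi\chi^\top\preceq2(I+\Gamma)^{-1}$. The quantity $d_{\rm eff}=\operatorname{tr}\Gamma(I+\Gamma)^{-1}$ does not increase when features are shrunk, so $\mathrm{hd}(X)\le\sqrt{2d_{\rm eff}}$. The price is $O(\sqrt{d_{\rm eff}}\log^3 2N)$.

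## 6 CONCLUSION

For convex Lipschitz learning on a unit ball, one hard partition matches the best use of continuous forgetting likelihoods up to $O(d)$ in total retain loss, and this order is optimal in every norm. For linear models, discrepancy determines the price up to logarithms. For nonconvex objectives, continuous likelihoods can be polynomially better than every partition.

Our upper bounds do not cover the deep networks used by Anonymous (2027). They are also not privacy certificates, because the partition depends on the gradients of the samples it deletes. The optimal logarithmic factors in Theorem 4.5 and an analogue of Theorem 4.6 for nonsmooth losses remain open.

## A PROOFS

### A.1 A Domination Lemma

**Lemma A.1.** *Let $f_1,\dots,f_N:\mathcal K\to[0,F]$ be 2-Lipschitz for $|\cdot|_{\rm L}$.*

*(a) For each $\delta\in(0,1)$ there are families $\mathcal T_s$, each containing at most $\mathcal N(\delta s/2)$ subsets of $\{1,\dots,N\}$, such that for all $U,V\in[0,\infty)^N$,*

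$$\sup_{\theta\in\mathcal K}\sum_i(U_i-V_i)f_i(\theta)\le\int_0^F\max_{T\in\mathcal T_s}\sum_{i\in T}\big((1+\delta)U_i-(1-\delta)V_i\big)\,ds.$$

*(b) Let the random pairs $(U_i,V_i)\in[0,1]^2$ be independent across $i$, with $\mathbb EU_i\le(1-\epsilon)\mathbb EV_i$ for some $\epsilon\in(0,1)$. Then the supremum above has expectation at most $48J/\epsilon^2$.*

*Proof.* **Step 1: Level sets.** For each $s>0$, take a smallest $(\delta s/2)$-net of $\mathcal K$. By compactness, the nets can be chosen piecewise constant in $s$. Let $\pi_s\theta$ be a nearest net point to $\theta$, and put

$$T_s(\theta)=\{i:f_i(\pi_s\theta)>s\},\qquad\mathcal T_s=\{T_s(\theta):\theta\in\mathcal K\}.$$

These sets are empty for $s\ge F$. Since $|f_i(\pi_s\theta)-f_i(\theta)|\le\delta s$,

$$\{i:f_i(\theta)>(1+\delta)s\}\subseteq T_s(\theta)\subseteq\{i:f_i(\theta)>(1-\delta)s\}.$$

Hence $\tilde f_i=\int_0^F\mathbf 1\{i\in T_s(\theta)\}\,ds$ satisfies $(1-\delta)\tilde f_i\le f_i(\theta)\le(1+\delta)\tilde f_i$. Using the upper bound in $U_if_i$ and the lower bound in $V_if_i$ proves (a).

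**Step 2: Negative drift.** Take $\delta=\epsilon/4$ and $W_i=(1+\delta)U_i-(1-\delta)V_i$. Then

$$\mathbb EW_i\le-\tfrac\epsilon2\,\mathbb EV_i,\qquad\mathbb EW_i^2\le2\,\mathbb EU_i+\mathbb EV_i\le3\,\mathbb EV_i.$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\epsilon W_i/6}\le1$. By independence and Jensen's inequality,

$$\mathbb E\max_{T\in\mathcal T_s}\sum_{i\in T}W_i\le\frac6\epsilon\log\mathcal N(\epsilon s/8).$$

Integrating over $s$ proves (b). □

### A.2 Proof of Theorem 4.3

*Proof.* Write $v_i=w_i(1-w_i)$ and $\bar y=\mathbb E[y\mid I]$. Assumption 4.2 implies $|\langle g_i,u\rangle|\le|u|_{\rm L}$ for all $u$.

**Step 1: Unbiasedness.** If $I_i=1$, then $w_i'=Y_i$. If $I_i=0$, then $|w'_i-w_i|\le v_i\le\min\{w_i,1-w_i\}$. Thus $w'\in[0,1]^N$. Since $\mathbb E[\xi\mid I]=0$, we have $\mathbb EM=\mathbb Ew'=w$. A mean-preserving rounding leaves coordinates in $\{0,1\}$ unchanged, so $M_i\ge I_iY_i$.

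**Step 2: Gradient error.** Put $t_i=\langle g_i,\theta\rangle$. By the minimax theorem,

$$\Big\|\sum_i(\xi_i+y_i)g_i\Big\|_*=\max_{\theta\in\mathcal K}\sum_i(\xi_it_i-b_i|t_i|).$$

In terms of positive and negative parts,

$$\xi_it_i-b_i|t_i|=\big(\xi_i^+-(\xi_i^-+b_i)\big)t_i^++\big(\xi_i^--(\xi_i^++b_i)\big)t_i^-.$$

Here $\mathbb E\xi_i^\pm=(1-\epsilon)v_i$ and $\mathbb E(\xi_i^\mp+b_i)=(1-\epsilon/2)v_i$. Also $\xi_i^\mp+b_i\le1$, because $\xi_ib_i=0$. Since $1-\epsilon\le(1-\epsilon/2)^2$, Lemma A.1(b) applies to each of the two sums with parameter $\epsilon/2$. It gives

$$\mathbb E\Big\|\sum_i(\xi_i+y_i)g_i\Big\|_*\le384J/\epsilon^2.$$

The vector $\sum_i\bar y_ig_i$ is the conditional expectation of $\sum_i(\xi_i+y_i)g_i$ given $I$, so it satisfies the same bound. Therefore $e:=\sum_i(M_i-w_i)g_i$ satisfies

$$\mathbb E\|e\|_*\le h+768J/\epsilon^2.$$

**Step 3: Retained growth.** The functions

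$$B_i(\theta)=\ell_i(\theta)-\ell_i(\theta^*)-\langle g_i,\theta-\theta^*\rangle,\qquad 1\le i\le N,$$

are nonnegative, 2-Lipschitz for $|\cdot|_{\rm L}$, and zero at $\theta^*$. Apply Lemma A.1(b) with $U_i=(1-\epsilon)^2w_i$ and $V_i=I_iY_i$. We obtain $\zeta\ge0$ with $\mathbb E\zeta\le48J/\epsilon^2$ and

$$\sum_iM_iB_i(\theta)\ge(1-2\epsilon)\sum_iw_iB_i(\theta)-\zeta\qquad\text{for all }\theta\in\mathcal K.$$

**Step 4: Combining the bounds.** By the definitions,

$$\begin{aligned}\mathcal E_w(\theta)&=B_0(\theta)+\sum_iw_iB_i(\theta),\\ \mathcal E_M(\theta)&\ge L_M(\theta)-L_M(\theta^*)=B_0(\theta)+\sum_iM_iB_i(\theta)+\langle e,\theta-\theta^*\rangle.\end{aligned} \tag{9}$$

Since $B_0\ge0$ and $\|\theta-\theta^*\|\le2$, inequality (6) holds with $\Lambda=\zeta+2\|e\|_*$. Its expectation is at most $2h+1584J/\epsilon^2$. □

**Sampling the partition.** The conditional mean need not be computed. Given $I$, draw $N^2$ independent copies of $(\xi,y)$, use the first, and replace $\bar y$ by the average of all the copies of $y$. Step 1 is unchanged. Step 2 gains the term $\mathbb E\|\sum_i\bar\xi_ig_i\|_*$, where $\bar\xi$ averages the copies of $\xi$. This term is at most $D/2$, with $D=\max_{\mathcal K}|\theta|_{\rm L}$. Since $\mathcal N(s)\ge2$ for $s<D$, we have $D\le J/\log2$, and the stated bound still holds.

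### A.3 Proof of Theorem 4.4

*Proof.* **Step 1: Upper bound.** Take $|\cdot|_{\rm L}=\|\cdot\|$. A volume comparison gives $\mathcal N(s)\le(3/s)^d$ for $s<1$, and $\mathcal N(s)=1$ for $s\ge1$. Hence $J\le Cd$.

We use the classical linear rounding. While $a$ has more than $d$ fractional coordinates, choose $u\ne0$ supported on them with $\sum_iu_ig_i=0$. Move to an endpoint of the segment $(a+\mathbb Ru)\cap[0,1]^N$, with probabilities that preserve the mean. Each move makes another coordinate integral. Round the last fractional coordinates, at most $d$ of them, independently.

Since $\|g_i\|_*\le1$, this rule has error $h\le d$. In the Euclidean norm it has error $h\le\sqrt d/2$. Theorem 4.3 now gives the bound $Cd$.

In addition, a minimizer $\theta$ of any $L_M$ satisfies

$$\mathcal E_w(\theta)\le\sum_i(w_i-M_i)\big(\ell_i(\theta)-\ell_i(\theta^*)\big)\le2N. \tag{10}$$

This proves (a).

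**Step 2: A hard Euclidean instance.** Let $n\ge2$. There are unit vectors $u_\sigma\in\mathbb R^{45n}$, indexed by $\sigma\in\{\pm1\}^n$, with pairwise inner products at most $1/4$. Indeed, normalized random sign vectors fail with probability at most $4^ne^{-45n/32}<1$.

Use variables $(a,b,t)\in\mathbb R^n\times\mathbb R^{45n}\times\mathbb R$, and set

$$P=\operatorname{conv}\{(\sigma/\sqrt n,u_\sigma)\}_\sigma\times[-\tfrac12,\tfrac12],\qquad\psi_i(b)=\max\Big\{0,\ \max_{\sigma:\sigma_i=1}\langle u_\sigma,b\rangle-\tfrac12\Big\}.$$

For $i\le n$, let $w_i=1/2$ and $\ell_i=a_i+t+\psi_i(b)$. Let $r=\frac n2t^2-\frac12\sum_i(a_i+t)$ on $P$, and $r=+\infty$ elsewhere. The losses are 2-Lipschitz, and $P$ lies in the ball of radius $3/2$.

On $P$ we have $L_w=\frac12\sum_i\psi_i(b)+\frac n2t^2$. Its minimum is zero, since every $\psi_i$ vanishes at the average of all the $u_\sigma$.

Fix $M$. Let $\sigma_i=1-2M_i$, and let $q$ be the fraction of deleted samples. On $P$,

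$$L_M=-\tfrac12\langle\sigma,a\rangle+\sum_iM_i\psi_i(b)+\tfrac n2t^2+n(\tfrac12-q)t.$$

The first term is minimized only at $(a,b)=(\sigma/\sqrt n,u_\sigma)$. At that point, $\psi_i=0$ for retained samples and $\psi_i=1/2$ for deleted ones, so the second term is also minimal. The remaining terms are minimized only at $t=q-\frac12$. The minimizer is therefore unique, and its excess is

$$\mathcal E_w=n\Big(\frac q4+\frac12\big(q-\tfrac12\big)^2\Big)\ge\frac{3n}{32}.$$

**Step 3: Transfer to every norm.** We use the quotient-of-subspace theorem (Milman, 1985). There are a universal $C_0$, a subspace $E\subseteq\mathbb R^d$, and a linear map $Q:E\to\mathbb R^k$ with $k\ge d/2$, such that $Q(\mathcal K\cap E)$ contains the Euclidean unit ball and lies in the ball of radius $C_0$.

Set $n=\min\{N,\lfloor d/94\rfloor\}$, and suppose first that $n\ge2$. After composing $Q$ with a coordinate projection, we may assume $k=46n+1$. Compose the functions of Step 2 with $\frac32Q$ and divide them by $3C_0$. Set $r=+\infty$ outside $E$.

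Each new loss is a maximum of affine functions that are 1-Lipschitz on $E$. Extending these by the Hahn–Banach theorem gives a convex 1-Lipschitz loss on $\mathbb R^d$. Give the other $N-n$ samples zero loss. Because $\frac32Q(\mathcal K\cap E)\supseteq P$, minimizers map to the minimizers of Step 2. Their excess is at least $n/(32C_0)\ge c\min\{d,N\}$.

If $n<2$, then $\min\{d,N\}<188$. The construction in Step 1 of Appendix A.4, with one feature of dual norm one and all others zero, gives excess $1/4$. This proves (b). □

### A.4 Proof of Theorem 4.5

*Proof.* Write $\mathrm{hd}=\mathrm{hd}(X)$. We may assume that it is positive, since otherwise all features vanish.

**Step 1: Lower bound.** Let $a$ attain the maximum in (7). For $\Delta>0$, take

$$w_i=\tfrac12,\qquad\ell_i(\theta)=a_i\langle x_i,\theta\rangle,\qquad r(\theta)=\Delta\|\theta\|-\tfrac12\sum_i\ell_i(\theta). \tag{11}$$

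Then $L_w=\Delta\|\theta\|$ and $L_M=\Delta\|\theta\|+\langle e,\theta\rangle$, where $e=\sum_i(M_i-\frac12)a_ix_i$. If $\|e\|_*>\Delta$, then $L_M$ is positively homogeneous and takes a negative value. All its minimizers then have norm one and excess $\Delta$. Since $\|e\|_*\ge\mathrm{hd}/2$ for every $M$, the choice $\Delta=\mathrm{hd}/4$ proves (b).

**Step 2: Linear rounding.** Each $g_i$ is $x_i$ multiplied by a number in $[-1,1]$. Every subfamily of the $g_i$ therefore has a signed sum of dual norm at most $\mathrm{hd}$.

We follow Lovász et al. (1986). Suppose that all entries of $a\in[0,1]^N$ are multiples of $2^{-k}$. Take such a signing $\chi$ of the coordinates that are odd multiples, and add $2^{-k}\chi$ or $-2^{-k}\chi$ with equal probability. The entries become multiples of $2^{-(k-1)}$ in $[0,1]$. Repeating gives a mean-preserving rounding with error at most $\sum_{k\ge1}2^{-k}\,\mathrm{hd}=\mathrm{hd}$.

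For general $a$, take dyadic approximations and a convergent subsequence of the resulting laws on $\{0,1\}^N$. Hence we may take $h=\mathrm{hd}$.

**Step 3: Discrepancy bounds entropy.** Take $|u|_{\rm L}=\max_i|\langle x_i,u\rangle|$. We show that $J\le C\,\mathrm{hd}\log^3(2N)$. Both sides scale linearly with $X$, so assume $\max_i\|x_i\|_*=1$. Then $\mathrm{hd}\ge1$, and

$$\mathcal F=\{(\langle x_i,\theta\rangle)_{i\le N}:\theta\in\mathcal K\}\subseteq[-1,1]^N.$$

A set $S$ of coordinates is *$\gamma$-shattered* if there are levels $z_i$ such that, for every $\chi\in\{\pm1\}^S$, some $f\in\mathcal F$ has $\chi_i(f_i-z_i)\ge\gamma$ for all $i\in S$. Let $\mathrm{fat}(\gamma)$ be the largest size of such a set. The covering theorem of Alon et al. (1997) (see Anthony & Bartlett, 1999, Theorem 12.8) gives

$$\log\mathcal N(s)\le C\big(1+\mathrm{fat}(s/8)\big)\log^2(2N/s),\qquad0<s\le1.$$

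Suppose that $S$ is $\gamma$-shattered, and fix any $\chi$. Choose $\theta,\theta'\in\mathcal K$ realizing $\chi$ and $-\chi$. Then $(\theta-\theta')/2\in\mathcal K$ and

$$\Big\langle\sum_{i\in S}\chi_ix_i,\ \frac{\theta-\theta'}2\Big\rangle\ge\gamma|S|.$$

Thus $\mathrm{fat}(\gamma)\le\mathrm{hd}/\gamma$, and $\log\mathcal N(s)\le C(\mathrm{hd}/s)\log^2(2N)$ for $1/N\le s\le1$.

For $s<1/N$, a volume comparison in $[-1,1]^N$ gives $\log\mathcal N(s)\le N\log(3/s)$. For $s\ge1$, we have $\mathcal N(s)=1$. Integration gives the claimed bound on $J$, and Theorem 4.3 proves (a).

**Step 4: The Euclidean case.** For a standard Gaussian vector $G$, we have $\mathbb E|G|_{\rm L}\le\omega:=\sqrt{2\log(2N)}$. The dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986) states that, for the Euclidean ball,

$$\log\mathcal N(s)\le C(\mathbb E|G|_{\rm L})^2/s^2.$$

Let $s_0=\omega/\sqrt d$. For $s<s_0$, refine an $s_0$-cover by a volume comparison in dimension at most $d$. This gives $\log\mathcal N(s)\le Cd+d\log(3s_0/s)$. Therefore

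$$J\le Cds_0+C\omega^2/s_0\le C\sqrt{d\log(2N)}.$$

The linear rounding of Appendix A.3 has $h\le\sqrt d/2$, so Theorem 4.3 proves (c). □

### A.5 Proof of Theorem 4.6

*Proof.* We use Theorem 1.2 of Bansal (2019) with slack $1/2$. It concerns iterated rounding in which the number of preserved linear constraints is at most half the number of fractional coordinates. It gives a polynomial-time rounding that respects those constraints, has $\mathbb EM=w$, and satisfies

$$\Pr\Big(\sum_ia_i(M_i-w_i)\ge u\Big)\le\exp\Big(-\frac{cu^2}{\sum_ia_i^2w_i+u\|a\|_\infty}\Big) \tag{12}$$

for all $a\in\mathbb R^N$ and $u>0$.

Condition on $\theta_t$ and write $M=M^t$. Use the notation of Appendix A.2, with $g_i=\nabla\ell_i(\theta^*)$ and $|\cdot|_{\rm L}=\|\cdot\|$.

**Step 1: Gradient error.** Fewer than $2d$ coordinates move after the constraints are dropped. Hence

$$\Big\|\sum_i(M_i-w_i)\nabla\ell_i(\theta_t)\Big\|\le2d.$$

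Let $q_i=g_i-\nabla\ell_i(\theta_t)$, so that $\|q_i\|\le2$. Convexity and smoothness give the cocoercivity inequality $\|q_i\|^2\le2\beta B_i(\theta_t)$. Integrating (12) in each of the $d$ coordinates and using (9),

$$\mathbb E\Big\|\sum_i(M_i-w_i)q_i\Big\|^2\le C\Big(\sum_iw_i\|q_i\|^2+d\Big)\le C\big(\beta\,\mathcal E_w(\theta_t)+d\big).$$

Thus $\mathbb E\|e\|\le C\big(d+\sqrt{\beta\,\mathcal E_w(\theta_t)}\big)$.

**Step 2: Retained growth.** Fix a set $T$ and let $m=\sum_{i\in T}w_i$. Applying (12) with $a=-\mathbf 1_T$ and deviation $m/2+u$ gives

$$\Pr\Big(\sum_{i\in T}(w_i/2-M_i)\ge u\Big)\le e^{-cu/3}.$$

The maximum of these sums over a family $\mathcal T$ therefore has expectation at most $C(1+\log|\mathcal T|)$.

Apply Lemma A.1(a) with $f_i=B_i$, $F=4$, $\delta=1/4$, $U=w/4$ and $V=M$. Its summands are at most $\frac34(w_i/2-M_i)$. Consequently,

$$\zeta:=\sup_{\theta\in\mathcal K}\sum_i(w_i/4-M_i)B_i(\theta)\quad\text{satisfies}\quad\mathbb E\zeta\le C(1+J)\le Cd.$$

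**Step 3: Recursion.** By (9) and the accuracy of $\mathcal A$,

$$\tfrac14\mathcal E_w(\theta_{t+1})\le\eta+\zeta+2\|e\|.$$

Let $m_t=\mathbb E\,\mathcal E_w(\theta_t)$. Jensen's inequality gives $m_{t+1}\le A+\sqrt{Am_t}$, with $A=C(d+\beta+\eta)\ge1$. Hence $z_t=\max\{1,m_t/(4A)\}$ satisfies $z_{t+1}\le\sqrt{z_t}$. By (10), $z_0\le N$. Therefore $m_t\le4AN^{2^{-t}}$, which is (8). □

### A.6 Proofs for Section 5

*Proof of Proposition 5.1.* Use construction (11) with $a_i=1$ and $x_i\in\{\pm1\}$, so that $e=\sum_i(M_i-\frac12)x_i$. The likelihoods do not depend on the $x_i$. For a deterministic rule, choose $x_i=2M_i-1$. Then $e=N/2$, and we may take $\Delta=N/4$.

For a randomized rule, choose the $x_i$ independently and uniformly. Then $2e$ is a sum of $N$ independent signs. The Paley–Zygmund inequality gives $\Pr(|e|\ge\sqrt N/4)\ge3/16$. Take $\Delta=\sqrt N/5$, and fix signs whose expected price is at least the average. □

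*Proof of Proposition 5.2.* Let $s=\frac14(2N)^{-1/d}\ge N^{-1/d}/8$. By a volume comparison, the ball of radius $1/2$ contains $2N$ points $z_{k,\pm}$, $k\le N$, at mutual distances at least $2s$. The functions

$$\phi_{k,\pm}(\theta)=(s-\|\theta-z_{k,\pm}\|)^+$$

are positive on disjoint open balls in $\mathcal K$. For an $N\times N$ Hadamard matrix $H$, define

$$\ell_i=\sum_kH_{ik}(\phi_{k,+}-\phi_{k,-}),\qquad r=\frac{\sqrt N}4\sum_{k,\pm}\phi_{k,\pm}-\frac12\sum_i\ell_i.$$

The losses are 1-Lipschitz, and $\min L_w=0$. With $e=H^\top(M-\frac12\mathbf 1)$,

$$L_M=\sum_{k,\pm}\big(\sqrt N/4\pm e_k\big)\phi_{k,\pm}.$$

Since $\|e\|_2=N/2$, some $|e_k|$ is at least $\sqrt N/2$, and so some coefficient is negative. Every minimizer is therefore one of the centers, where $\mathcal E_w=s\sqrt N/4$. □

*Proof of Corollary 5.3.* For (a), let $\rho=2\kappa/\lambda$. Apply the relevant theorem to the losses $u\mapsto\ell_i(\theta^*+\rho u)/\rho$, rescaling $r$ in the same way and including the original constraint in it.

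We obtain a partition $M$ such that every minimizer of $L_M$ within distance $\rho$ of $\theta^*$, for the problem restricted to that ball, has $\mathcal E_w\le\kappa\rho=\lambda\rho^2/2$. These restricted minimizers lie at distance at most $\rho/\sqrt2$, so by convexity they minimize $L_M$ over $\mathcal K$. There is no minimizer outside the ball, because the set of minimizers is convex and would otherwise meet its boundary.

For (b), take $w_i=k/N$. Then $\mathcal E_w$ is $k$ times the excess average loss. By Markov's inequality, $\Pr(\sum_iM_i>2k)\le1/2$ and $\Pr(\mathcal P(M)>3\kappa)\le1/3$. Some partition avoids both events. □
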